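# Discrete Disc-InfoMax: A Golden-Ratio Threshold for Identifying Uniform Categorical Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Disc-InfoMax learns causal representations without view labels by maximizing the number of coordinates on which two views agree. Its identifiability guarantee concerns continuous variables, and the discrete case was left open. We determine how far the guarantee extends to independent variables that are uniform on $q$ categories. The answer depends on the golden ratio $\varphi$. For every $c<\varphi^2\approx2.618$ and all large $q$, every optimal encoder identifies the variables, provided that the masks separate them and each pair of views shares at most $cq$ of them. With $\varphi^2q+11$ or more shared variables, there are separating masks under which every optimal encoder fails, although the data still determine the variables. The proof finds the asymptotically sharp codimension up to which subcubes minimize average Hamming distance. When the total number of variables is at most $cq$, we also prove stability and allow weak causal dependence. Finally, we use Hamming codes to show that, far above the threshold, optimal encoders can hide most of a group of variables from every single output coordinate.

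## 1 Introduction

InfoMax self-supervised learning trains an encoder to agree on paired views while keeping its output informative. Disc-InfoMax (Anonymous, 2027) adapts this principle to views that share an unknown, changing subset of latent variables. A gate opens on each coordinate where the two representations agree, and the objective rewards open gates. Its main theorem states that, as the gate's bandwidth vanishes, optimal encoders block-identify the shared variables.

That argument rests on a dimension count: $s$ shared continuous variables cannot determine more than $s$ coordinates of a non-collapsed smooth representation. The authors list discrete variables as a next step. For those, the count leaves a loophole. An encoder can store information in the *position* of a changed coordinate as well as in its value. Given enough positions, it can record many changing variables while disturbing few coordinates.

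We determine when this loophole opens. Unless stated otherwise, the latent variables are independent and uniform on $q$ categories, and the representation has the same size as the latent space. Our contributions are:

- **A Sharp Threshold.** Identification holds for all separating mask laws up to $(\varphi^2-o(1))q$ shared variables, whatever the total number of variables. For every $q\ge2$, it can fail from $\varphi^2q+11$ shared variables onward (Thm. 1).
- **An Extremal Theorem for Hamming Space.** Subcubes uniquely minimize average distance up to codimension $(\varphi^2-o(1))q$, and the constant is optimal (Thm. 2).
- **Stability and Weak Dependence.** Near-optimal encoders are near the truth if the total number of variables is below the threshold. The same holds if every variable is shared more often than every pair of variables. In both cases, exact identification survives weak causal dependence (Thm. 3).
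- **Failure with Well-Separated Masks.** For prime-power $q$, including binary variables, we construct masks with constant separation under which all optimal encoders hide most of a group of variables (Thm. 4).

## 2 Problem Formulation: The Discrete Paired Setting

We use the paired model of Anonymous (2027), with $\mathbb R$ replaced by $\mathbb Z_q=\{0,\dots,q-1\}$. Throughout, $n,q\ge2$, $\theta=1-1/q$, $\varphi=(1+\sqrt5)/2$, and $\operatorname{dist}$ is Hamming distance.

**Latent Variables and Views.** The causal vector $\mathbf C$ and two fill vectors are independent and uniform on $\mathbb Z_q^n$. Two masks are drawn independently of these vectors. Each view copies $\mathbf C$ on its mask and its own fill vector elsewhere. Let $S\subseteq[n]$ be the nonempty intersection of the masks. Given $S$, the first view $\mathbf Z$ is uniform. The second view $\mathbf Z'$ equals $\mathbf Z$ on $S$ and is independently resampled off $S$. The learner sees $(f(\mathbf Z),f(\mathbf Z'))$ for an unknown injective $f$, and never sees $S$.

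**Separating Masks.** A mask law is *separating* if
$$\gamma:=\min_{i\ne j}\Pr(i\in S,\ j\notin S)>0 .$$
This is the condition under which intersections of shared blocks isolate every variable. We write $p(U)=\Pr(U\subseteq S)$ and $p_i=p(\{i\})$.

**The Discrete Objective.** We identify an encoder $g$ with $h=g\circ f:\mathbb Z_q^n\to\mathbb Z_q^n$ and set
$$L(h)=\mathbb E\operatorname{dist}\big(h(\mathbf Z),h(\mathbf Z')\big). \tag{1}$$
Categories are unordered, so each residual is $0$ or $1$. A proximity gate then takes two values, $1$ and some $t\in(0,1)$, with $t\to0$ as the bandwidth vanishes. The discernment term of Disc-InfoMax, the mean squared gated residual, equals $t^2L(h)$. Its regularizer, minus the mean sum of the gates, equals $(1-t)L(h)-n$.

The Shannon entropy of $h(\mathbf Z)$ is maximal exactly when $h$ is a bijection. There are finitely many encoders, so at all small bandwidths the objective selects precisely the **bijections that minimize $L$**. We call these *optimal encoders*. From now on all encoders are bijections.

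**Definition 1** *(Discrete Identifiability).* An encoder $h$ *block-identifies* $S$ if some $|S|$ of its output coordinates form a bijective function of $z_S$. It is *element-wise* if it only permutes the coordinates and relabels the categories within each coordinate.

Every element-wise encoder has loss $L_0=\theta(n-\mathbb E|S|)$.

## 3 The Threshold for Discrete Identifiability

### 3.1 Theoretical Foundation: Average Distance in Hamming Space

**Core Question.** Can an encoder keep all the information and still change fewer coordinates, on average, than the true variables do?

**Theorem 1** *(Golden-Ratio Threshold).* In the model of Sec. 2:

(a) For each $c<\varphi^2$ there is $q_0(c)$ with the following property. If $q\ge q_0(c)$, the mask law is separating and $|S|\le cq$ always, then the optimal encoders are exactly the element-wise ones. There is no restriction on $n$.

(b) For all $q\ge2$, $s\ge\varphi^2q+11$ and $n\ge s+4$, there is a separating law on masks of size $s$ under which no optimal encoder block-identifies the most frequent mask $S_0$.

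(c) For each $c>\varphi^2$ there is $\alpha(c)>0$ such that, for large $q$ and $s=\lceil cq\rceil$, the law in (b) can be chosen with a further property. Every optimal encoder differs from every encoder that block-identifies $S_0$ on at least an $\alpha(c)$ fraction of inputs.

The theorem reduces to a geometric question. A *subcube of codimension $s$* is obtained by fixing $s$ coordinates, and an *$S$-fiber* is a subcube whose fixed coordinates are $S$. For $A\subseteq\mathbb Z_q^n$, let $D(A)$ be the mean distance between two independent uniform points of $A$. The loss conditional on $S$ is
$$L_S(h)=\text{the average of }D(h(F))\text{ over all }S\text{-fibers }F. \tag{2}$$
A subcube of codimension $s$ has $D=\theta(n-s)$. We need to know whether another set of the same size can do better.

**Theorem 2** *(Optimality of Subcubes).* For each $c<\varphi^2$ there is $q_0(c)$ such that, for all $q\ge q_0(c)$ and all integers $n\ge s\ge 0$ with $s\le cq$, every $A\subseteq\mathbb Z_q^n$ of size $q^{n-s}$ satisfies
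$$D(A)\ge\theta(n-s),$$
with equality only for subcubes. For all $q\ge2$, $s\ge\varphi^2q+11$ and $n\ge s+4$, some set of size $q^{n-s}$ violates the inequality.

*Proof Sketch.* Suppose $A$ does at least as well as a subcube. An entropy estimate shows that each coordinate of $A$ is nearly constant or widely spread. Almost every point of $A$ then deviates from the nearly constant values in the same number $k$ of places. The case $k=0$ forces a subcube. For $k\ge1$ and $s/q\to c$, a second-moment estimate gives $c^k\ge k!$ and
$$2k\le\frac{k^2}{c}+\Big(\frac{c^k}{k!}-1\Big)\max\Big\{1,\frac kc\Big\}. \tag{3}$$
The smallest solution has $k=1$ and $c+1/c=3$, that is, $c=\varphi^2$. Full proofs of both theorems are in App. B.1 and B.2.

### 3.2 Stability and Causal Dependence

**Theorem 3** *(Stable Identification).* In the model of Sec. 2, assume one of the following:

(i) The mask law is separating, $c<\varphi^2$, $q\ge q_0(c)$ and $n\le cq$. Put $\gamma_*=\gamma$.

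(ii) The gap $\gamma_*:=\min_ip_i-\max_{i\ne j}p(\{i,j\})$ is positive. Here $n$ and $q$ are arbitrary.

Then for every encoder $h$ there is an element-wise $\bar h$ with
$$\mathbb E\operatorname{dist}\big(h(\mathbf Z),\bar h(\mathbf Z)\big)\le\frac{384}{\gamma_*}\big(L(h)-L_0\big). \tag{4}$$
Moreover, replace the law of $\mathbf C$ by any law with $|q^n\Pr(\mathbf C=z)-1|<\gamma_*/768$ for all $z$. The optimal encoders are then still exactly the element-wise ones.

The constant $384$ depends on neither $n$ nor $q$. The last assertion limits the strength of the dependence but allows any causal graph. The proof is in App. B.3.

## 4 Counterexamples

### 4.1 At the Threshold

A Hamming ball of radius one on about $cq$ coordinates has about $cq^2$ points. Its product with one further coordinate, restricted to $q/c$ values, has about $q^3$ points. The average distance of this product is about
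$$\Big(2-\frac1{cq}\Big)+\Big(1-\frac cq\Big),$$
while a subcube of the same size has $3-3/q$. The product wins when $c+1/c>3$.

To obtain an encoder, we pack copies of this set into the space of shared variables. Inside each copy, the encoder exchanges the position within the copy with the values of three unshared variables. App. B.2 handles the rounding and the packing.

### 4.2 Far Above the Threshold

The previous example has a small advantage and makes the separating masks rare. With more variables, neither restriction is needed.

Let $V_{ij}^2\in[0,1]$ be Cramér's squared association between $Z_i$ and $h_j(\mathbf Z)$, namely the $\chi^2$-divergence of their joint law from independence, divided by $q-1$. For binary variables this is the squared correlation. An element-wise encoder has $\sum_jV_{ij}^2=1$ for every $i$.

**Theorem 4** *(Optimal Encoders Hide Variables).* Let $q$ be a prime power, $r\ge2$, $s=(q^r-1)/(q-1)$ and $n=s+r$. Fix $1\le k<n$ and $0<\xi<1$. Let $S=[s]$ with probability $1-\xi$, and otherwise let $S$ be a uniform $k$-subset of $[n]$. Every optimal encoder satisfies
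$$\frac1r\sum_{i=s+1}^{n}\sum_{j=1}^nV_{ij}^2\le\frac{\xi k/n+4/r}{1-\xi}. \tag{5}$$

*Proof Sketch.* A competing encoder writes the last $r$ variables into the Hamming-code syndrome of the first $s$, changing at most one symbol. It stores the old syndrome in the last $r$ outputs. Resampling all $r$ variables now changes at most two outputs, and an optimal encoder must do nearly as well. The full proof is in App. B.4.

For $\xi=1/10$ and $k=\lfloor n/2\rfloor$, the separation is $\gamma\ge1/40$, yet the left side of (5) is at most $0.06+5/r$.

**Sharpness of the Mask Condition.** Fix $0<a<1$, take $k=\lfloor an\rfloor$, and choose $\xi$ with $1-\xi=(1+a)\xi k/n$. Then $\min_ip_i=\xi k/n$ and
$$\max_{i\ne j}p(\{i,j\})\le1-\xi+\xi(k/n)^2\le(1+2a)\min_ip_i.$$
As $r\to\infty$, the bound (5) tends to $1/(1+a)<1$. Thus the comparison in Thm. 3(ii) cannot be relaxed by any constant factor.

### 4.3 The Data Remain Identifiable

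These failures are caused by the objective. The observed pairs contain enough information in every case.

**Proposition 1** *(Identifiability from the Pair Law).* For any $n$ and $q$, suppose two models from Sec. 2, with separating mask laws and mixing maps $f,\tilde f$, give the same law of observed pairs. Then $\tilde f^{-1}\circ f$ is element-wise.

## 5 Related Work

### 5.1 Identifiability from Paired Views

Locatello et al. (2020) identify independent continuous factors from pairs with an unknown shared subset, by matching the pair distribution. Prop. 1 is a discrete counterpart. Alignment objectives block-identify continuous content when the sharing pattern is fixed or labeled (von Kügelgen et al., 2021; Yao et al., 2024). Disc-InfoMax removes the labels and is the closest work to ours. Our examples limit its extension to discrete variables and do not contradict its continuous theorem.

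Zhang et al. (2026) study discrete causal variables through a noisy measurement model. Zaher et al. (2026) train binary representations to agree across views. The proof of Thm. 3(ii) uses a standard spectral comparison, in the spirit of the Gaussian analysis of Klindt et al. (2026). The matching step in Thm. 3(i) is a fractional relative of the permutation argument of Lachapelle et al. (2023).

### 5.2 Extremal Problems in Hamming Space

Ahlswede & Katona (1977) asked which sets of a given size minimize average distance. For $q=2$, subcubes are optimal in codimension one (Althöfer & Sillke, 1992), two (Fu et al., 2001) and three (Fang & Huang, 2026). Hamming balls are asymptotically optimal at small densities (Yu, 2025). Ahlswede & Althöfer (1994) give first-order asymptotics over a fixed alphabet as $n\to\infty$. These results do not locate the transition in Thm. 2, where the competing sets differ by only $O(1/q)$.

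For *diameter* in place of average distance, subcubes are the largest sets of their diameter up to codimension $q-1$ (Ahlswede & Khachatrian, 1998; Frankl & Tokushige, 1999). Thm. 2 shows that averaging moves the threshold by a factor of $\varphi^2$. Its first step uses the entropy method of Impagliazzo et al. (2014).

Lem. 4 is a categorical version of the theorem of Friedgut et al. (2002), whose Boolean-valued form over larger alphabets is due to Alon et al. (2004). Its proof uses a four-point test of the kind found in direct sum testing (Dinur & Golubev, 2019). Writing a message into a syndrome is *matrix embedding*, a technique from steganography (Crandall, 1998; Westfeld, 2001).

## 6 Conclusion

For uniform categorical variables, counting agreements identifies the truth under all separating masks up to about $2.618$ shared variables per category, and no further. Beyond that point, the objective can prefer an encoder that stores information in the positions of its changes. A suitable mask design, as in Thm. 3(ii), restores identification in every dimension.

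**Limitations.** Our results concern the population objective and bijective encoders, and $q_0(c)$ is not explicit. The threshold is a worst case over mask laws.

Uniformity cannot be dropped from Thm. 1(a). For example, let two variables and their fills each consist of a biased bit and an independent uniform part with $q/2$ values, where $4\mid q$. Regrouping the two biased bits into one output strictly increases the expected agreement when both variables are resampled. If the masks that separate them are rare, element-wise encoders are not optimal. We do not determine the threshold for general nonuniform or strongly dependent variables.

## A Notation and Basic Identities

We use the orthogonal decomposition of Efron & Stein (1981). Under the uniform measure, every real- or vector-valued function on $\mathbb Z_q^n$ is an orthogonal sum $e=\sum_{U\subseteq[n]}e_U$ with $\mathbb E[e\mid\mathbf Z_I]=\sum_{U\subseteq I}e_U$ for all $I$. Let $\mathcal V_U$ be the space of real components indexed by $U$.

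For an encoder $h$, let $e^j(z)\in\mathbb R^q$ be the indicator vector of $h_j(z)$. For nonempty $U$, define
$$w_j(U)=\mathbb E\|e^j_U\|^2,\qquad w(U)=\sum_jw_j(U),\qquad \mathcal E(h)=\sum_{|U|\ge2}w(U).$$
Sums of these weights always exclude $U=\emptyset$. The outputs of a bijection are independent and uniform, so $\sum_Uw_j(U)=\theta$ and $V_{ij}^2=w_j(\{i\})/\theta$.

Given $S$, output $j$ agrees across views with probability
$$\mathbb E\big\|\mathbb E[e^j\mid\mathbf Z_S]\big\|^2=\frac1q+\sum_{U\subseteq S}w_j(U).$$
Consequently,
$$L_S(h)=\theta n-\sum_{U\subseteq S}w(U),\qquad L(h)-L_0=\theta\sum_ip_i-\sum_Uw(U)p(U). \tag{6}$$
If $S$ is a uniform $k$-subset, then $p(U)\le k/n$ for every nonempty $U$. Hence every encoder satisfies
$$\operatorname*{avg}_{|S|=k}L_S(h)\ge\theta(n-k). \tag{7}$$

## B Proofs

### B.1 Sets That Compete with Subcubes

**Lemma 1** *(Structure of Competitors).* Let $q\to\infty$ along a sequence. For each $q$, let $A\subseteq\mathbb Z_q^n$ have size $q^d$, where $d=n-s$ and $n$ may depend arbitrarily on $q$. Suppose that $s/q\to c<\infty$, that $D(A)\le\theta d$, and that $A$ is not a subcube. Then:

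(i) $c\ge\varphi^2$;

(ii) $\theta d-D(A)=O(1/q)$;

(iii) $|A\cap A'|=o(|A|)$, uniformly over subcubes $A'$ of codimension $s$.

*Proof.* It suffices to prove each claim along a further subsequence of any given subsequence, so we pass to subsequences freely. Let $X$ be uniform on $A$, with marginals $\mu_j$, and put $\Lambda=\ln q$.

**1. Two Kinds of Coordinates.** Call $j$ *pinned* if $\max_a\mu_j(a)\ge2/3$, and *spread* otherwise. Let there be $t$ pinned and $m=n-t$ spread coordinates. Relabel so that the most likely symbol of each pinned coordinate is $0$, and put $\varepsilon_j=1-\mu_j(0)\le1/3$. Define
$$K_j=\Lambda-H(\mu_j),\qquad v_j=\|\mu_j\|_2^2-1/q,\qquad \tau_j=K_j-\Lambda v_j/\theta .$$
Subadditivity of entropy gives $\sum_jK_j\le s\Lambda$. A pinned coordinate has entropy at most $\ln2+\Lambda/3\le\Lambda/2$ for large $q$, so $t\le2s=O(q)$. Also, $D(A)=\theta n-\sum_jv_j$, so the hypothesis gives $\sum_jv_j\ge\theta s$. Therefore
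$$\sum_j\tau_j\le0. \tag{8}$$

Consider a spread coordinate. Let
$$\omega(x)=x\ln x-x+1=(x-1)^2\int_0^1\frac{1-u}{1+u(x-1)}\,du .$$
The integral decreases in $x$, and at $x=2q/3$ it is at least $3(\Lambda-2)/(2q)$. We have $K_j=q^{-1}\sum_a\omega(q\mu_j(a))$ and $q^{-1}\sum_a(q\mu_j(a)-1)^2=qv_j$. Thus $K_j\ge\frac32(\Lambda-2)v_j$. For large $q$, this gives $\tau_j\ge K_j/4$ and $v_j\le K_j/\Lambda$.

Now consider a pinned coordinate, and write $\varepsilon=\varepsilon_j$. We have $\tau_j=(\Lambda/\theta)(1-\|\mu_j\|_2^2)-H(\mu_j)$. The bounds $1-\|\mu_j\|_2^2\ge2\varepsilon(1-\varepsilon)$ and $H(\mu_j)\le\varepsilon\ln(eq/\varepsilon)$ give
$$\tau_j\ge\varepsilon\big[(1-2\varepsilon)\ln(q\varepsilon)-1-2\varepsilon\ln(1/\varepsilon)\big].$$
Put $x=q\varepsilon$. Since $1/3\le1-2\varepsilon\le1$, there is an absolute constant $C_0$ with
$$q\tau_j\ge(1-2\varepsilon)x\ln x-2x\ge\tfrac14x\ln(e+x)-C_0 .$$
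Substituting both estimates into (8) yields
$$\sum_{\rm spread}K_j+\sum_{\rm pinned}\varepsilon_j\ln(e+q\varepsilon_j)\le4C_0t/q=O(1).$$

Let $\eta$ be the largest of the numbers $\varepsilon_j$ ($j$ pinned) and $\mu_j(a)$ ($j$ spread). We conclude that
$$\kappa:=\sum_{\rm pinned}\varepsilon_j=O(1),\qquad G:=\sum_{\rm spread}v_j=O(1/\Lambda),\qquad\eta=O(1/\Lambda). \tag{9}$$
For the last bound, note that $K_j\ge\mu_j(a)\ln(q\mu_j(a)/e)$. Thus $\eta\ln(q\eta/e)$ is bounded above, which forces $\eta\le q^{-1/2}$ or $\eta=O(1/\Lambda)$.

**2. Concentration on One Level.** Let $F(x)$ be the set of pinned coordinates where $x_j\neq0$. Put $\ell(x)=|F(x)|$, so $\mathbb E\ell(X)=\kappa$. Define
$$W_1(x)=\sum_{\rm spread}\Big(\mu_j(x_j)-\frac1q\Big),\qquad W_2(x)=\sum_{j\in F(x)}\varepsilon_j,\qquad W_3(x)=\sum_{j\in F(x)}\mu_j(x_j).$$
Let $W=W_1+W_2+W_3$ and $J=\sum_{\rm pinned}\sum_{a\ne0}\mu_j(a)^2$. Then
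$$R:=\mathbb EW(X)=G+\sum_{\rm pinned}\varepsilon_j^2+J,\qquad D(A)=\theta m+2\kappa-R. \tag{10}$$
By (9), $0\le R\le G+2\eta\kappa=o(1)$.

The level $\Omega_l=\{x:\ell(x)=l\}$ has size
$$|\Omega_l|=q^m\binom tl(q-1)^l\le e^{t/q}q^{m+2l}. \tag{11}$$
At least half of $A$ lies in levels $l\le2\kappa$, so $d-m$ is bounded above. Let $k$ be the least nonnegative integer with $m+2k\ge d$. Passing to a subsequence, we take $k$ constant.

By (11), the levels below $k$ contain $O(q^{d-1})$ points. Hence $\kappa\ge k-o(1)$, and (10) gives $\theta(d-m)\ge2k-o(1)$. As $d-m$ is an integer at most $2k$, for large $q$ we have
$$d=m+2k,\qquad t=s+2k .$$
Now (11) gives $\Pr(\ell(X)<k)=O(kq^{-2})$. With $b=\mathbb E(\ell(X)-k)_+$, equation (10) becomes
$$0\le\theta d-D(A)=R-2b-\frac{2k}q+O(kq^{-2}). \tag{12}$$
In particular, $b\le R/2$ for large $q$. If $R=0$, then $k=b=0$ and $A=\Omega_0$ is a subcube. So $R>0$. We also obtain $kq^{-2}=o(R)$, $\kappa\to k$, and $P:=\Pr(\ell(X)=k)\to1$.

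**3. The Other Levels Contribute Little to $R$.** Let $\mathbb E_0$ denote expectation with the spread coordinates independent and uniform. Under $\mathbb E_0$, $W_1$ is a sum of independent centered terms, each at most $\eta$, with total variance $G/q$.

Fix $\delta\in(0,1)$ and put $\lambda=4\Lambda/\delta$. By (9), $\lambda\eta=O(1)$. Applying $e^y\le1+y+e^{\lambda\eta}y^2$, valid for $y\le\lambda\eta$, to each term gives
$$\mathbb E_0\big[e^{\lambda W_1}-1-\lambda W_1\big]\le\exp\big(\lambda^2e^{\lambda\eta}G/q\big)-1=o(1)\,G .$$
If $\lambda a\ge2$, then $(y-a)_+\le(2/\lambda)e^{-\lambda a}(e^{\lambda y}-1-\lambda y)$ for all real $y$. Therefore, uniformly in integers $i\ge1$,
$$\mathbb E_0(W_1-\delta i)_+\le o(1)\,Gq^{-4i}.$$
Each level is a product of $\mathbb Z_q^m$ with a set of pinned patterns, and $|\Omega_{k+i}|/|A|=O(q^{2i})$ uniformly in $i$. Summing over these levels gives
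$$\mathbb E\big[W_1(X);\,\ell(X)>k\big]\le\delta b+o(1)\,G .$$

Above level $k$, we have $W_2+W_3\le2\eta(k+1)(\ell-k)$, so these terms contribute at most $o(1)\,b$. The levels below $k$ contribute at most $O(kq^{-2})(\mathbb E_0|W_1|+2k)=o(R)$. Since $b,G\le R$ and $\delta$ is arbitrary,
$$(1-o(1))R\le\mathbb E\big[W(X);\,\ell(X)=k\big]. \tag{13}$$

**4. A Second-Moment Bound on Level $k$.** Let $\nu$ be uniform on $\Omega_k$. Put $r=|\Omega_k|/|A|\ge P$ and $\rho=r\mathbf 1_A$. The right side of (13) is $\mathbb E_\nu[\rho W]$, and
$$\mathbb E_\nu\rho=P,\qquad\mathbb E_\nu\rho^2=rP,\qquad\operatorname{Var}_\nu\rho=P(r-P).$$

If $k=0$, then $r=1$, $1-P\le b$, and $W=W_1$ on $\Omega_0$. Cauchy–Schwarz bounds the right side of (13) by $\sqrt{bG/q}\le R/\sqrt q$. This contradicts $R>0$. Hence $k\ge1$. By (11), $r\to c^k/k!$, so $c^k\ge k!$ and in particular $c\ge1$.

Put $B=\sum_{\rm pinned}\varepsilon_j^2-\kappa^2/t\ge0$. Under $\nu$, the set $F(x)$ is a uniform $k$-subset of the pinned coordinates, its symbols are uniform and nonzero, and the spread coordinates are independent of both. The variance formula for sampling without replacement gives
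$$\mathbb E_\nu(W_1+W_2)=\frac{k\kappa}t,\qquad\operatorname{Var}_\nu(W_1+W_2)\le\frac Gq+\frac{kB}t .$$
Also, $W_3^2\le k\sum_{j\in F(x)}\mu_j(x_j)^2$, so $\mathbb E_\nu W_3^2\le k^2J/(t(q-1))$. Applying Cauchy–Schwarz in (13),
$$(1-o(1))R\le\frac{k\kappa}t+\sqrt{P(r-P)\Big(\frac Gq+\frac{kB}t\Big)}+\sqrt{\frac{rk^2J}{t(q-1)}} . \tag{14}$$
Since $G,B,J\le R$, this gives $R\le O(1/q)+O(\sqrt{R/q})$, so $R=O(1/q)$. With (12), this proves (ii).

The last term of (14) is now $O(q^{-3/2})$. Pass to a subsequence on which $q(G+B+J)\to y$. Since $R=\kappa^2/t+G+B+J$, we have $qR\to k^2/c+y$. Multiplying (14) by $q$ and taking limits gives
$$y\le\sqrt{\big(c^k/k!-1\big)\max\{1,k/c\}\,y}.$$
Hence $y\le(c^k/k!-1)\max\{1,k/c\}$. By (12), $2k\le k^2/c+y$. This proves (3).

**5. Solving the Inequality.** Suppose $c<\varphi^2<2.62$. For $k=1$, inequality (3) reads $c+1/c\ge3$, which is false on $[1,\varphi^2)$. For $k\ge6$, the condition $c^k\ge k!$ fails, because $2.62^6<720$ and $(k!)^{1/k}$ increases.

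The table covers the remaining cases allowed by $c^k\ge k!$. Each expression is convex in $c$, so its endpoint values bound it.

| $k$ | Range of $c$ | Right side of (3) | Upper bound | $2k$ |
|---|---|---|---|---|
| 2 | $[1.4,\,2]$ | $2/c+c$ | 3 | 4 |
| 2 | $[2,\,2.62]$ | $4/c+c^2/2-1$ | 3.96 | 4 |
| 3 | $[1.8,\,2.62]$ | $6/c+c^2/2$ | 5.73 | 6 |
| 4 | $[2.2,\,2.62]$ | $12/c+c^3/6$ | 7.58 | 8 |
| 5 | $[2.6,\,2.62]$ | $20/c+c^4/24$ | 9.60 | 10 |

Every row contradicts (3), which proves (i).

**6. Distance from Subcubes.** Let $A'$ be a subcube of codimension $s$. If it fixes a spread coordinate, or fixes a pinned coordinate to a nonzero symbol, then $\Pr(X\in A')\le\eta$. Otherwise it fixes all but $t-s=2k$ pinned coordinates to zero. In that case $\Pr(X\in A')\le\Pr(\ell(X)=0)+2k\eta=o(1)$. This proves (iii). □

**Lemma 2** *(A Set That Beats the Subcube).* Let $s\ge\varphi^2q+11$. Put $d_0=3$ if $q\ge3$ and $d_0=4$ if $q=2$. Let $\mathcal B$ be the ball of radius one about $0$ in $\mathbb Z_q^{s-1}$. There is $T\subseteq\mathbb Z_q\times\mathcal B$ with $|T|=q^{d_0}$ and $D(T)<\theta d_0$. If $q\to\infty$ and $s/q\to c>\varphi^2$, it satisfies
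$$q\big(3\theta-D(T)\big)\ge c+1/c-3-o(1).$$

*Proof.* Put $\beta=|\mathcal B|=1+(s-1)(q-1)$. If $\beta\ge q^{d_0}$, take any $T\subseteq\{0\}\times\mathcal B$ of the required size. Then $D(T)<2\le\theta d_0$. This case includes $q=2$ and $q=3$.

Otherwise $q\ge4$, and $u=\beta/q^2$ satisfies $\varphi^2+5/q\le u<q$. Fill the rows $\{a\}\times\mathcal B$ in turn until $q^3$ points have been chosen.

A full row has mass $x=u/q$. If the last, partial row has mass $x'<x$, the first coordinate has collision probability $(1-x')x+x'^2\ge x-x^2/4$.

Let $\varepsilon_j$ be the probability that a later coordinate $j$ is nonzero, so $\kappa=\sum_j\varepsilon_j\le1$. By Cauchy–Schwarz, these coordinates contribute to $D(T)$ at most
$$\sum_j\Big(2\varepsilon_j-\frac q{q-1}\varepsilon_j^2\Big)\le2\kappa-\frac{q\kappa^2}{\beta-1}\le2-\frac q\beta .$$
Hence
$$q\big(3\theta-D(T)\big)\ge u+\frac1u-3-\frac{u^2}{4q}.$$
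This gives the asymptotic claim. The right side increases on $[\varphi^2,q]$. At $u=\varphi^2+5/q<3.87$, convexity of $u+1/u$ bounds it below by $\big(5(1-\varphi^{-4})-3.87^2/4\big)/q>0$. □

**Proof of Theorem 2.** Suppose the first assertion fails for infinitely many $q$. Along a subsequence, $s/q$ converges to a limit at most $c<\varphi^2$, contradicting Lem. 1(i). For the second assertion, take $T\times\{0\}^{d_0}\times\mathbb Z_q^{n-s-d_0}$ with $T$ from Lem. 2. □

### B.2 From Sets to Encoders

**Lemma 3** *(Rigidity).* Suppose the mask law is separating and $h$ maps every $S$-fiber onto a subcube, for every $S$ in its support. Then $h$ is element-wise.

*Proof.* An $(S\cup S')$-fiber is the intersection of an $S$-fiber and an $S'$-fiber. Nonempty intersections of subcubes are subcubes, so the hypothesis passes to unions of masks. By separation, the masks omitting $i$ have union $[n]\setminus\{i\}$. Thus $h$ maps axis-parallel lines onto axis-parallel lines.

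After composing with an element-wise map, we may assume that $h$ fixes all points with at most one nonzero entry. We induct on the number of nonzero entries. Let $z$ have at least two. Zero either one of two chosen nonzero entries to get $z',z''$, and zero both to get $z'''$. By induction, $h$ fixes these three points. The only common neighbors of $z'$ and $z''$ are $z$ and $z'''$. Since $h$ is injective and preserves adjacency, $h(z)=z$. □

**Proof of Theorem 1.**

**1. Part (a).** By (2) and Thm. 2, $L(h)\ge L_0$. Equality forces every fiber of every mask in the support to map onto a subcube. Lem. 3 then applies.

**2. Part (b).** Take one or more disjoint translates $T_a$ of the set $T$ from Lem. 2, covering a fraction $\alpha_0$ of $\mathbb Z_q^s$. Choose bijections $\iota_a:\mathbb Z_q^{d_0}\to T_a$. Write points as $(x,y,z)\in\mathbb Z_q^s\times\mathbb Z_q^{d_0}\times\mathbb Z_q^{n-s-d_0}$, and define
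$$h(x,y,z)=\begin{cases}\big(\iota_a(y),\ \iota_a^{-1}(x),\ z\big)&\text{if }x\in T_a,\\(x,y,z)&\text{if }x\text{ lies in no }T_a.\end{cases}$$
This map is an involution. For $S_0=[s]$, equation (2) gives
$$L_{S_0}(h)=\theta(n-s)-\Delta,\qquad\Delta=\alpha_0\big(\theta d_0-D(T)\big)\in(0,4].$$
The map moves each point by at most $3+d_0\le7$. Hence $L_S(h)\le\theta(n-s)+14$ whenever $|S|=s$.

Put $\xi=\Delta/56$. Let $S$ be a uniform $s$-subset with probability $\xi$, and let $S=S_0$ otherwise. This law is separating, and
$$L(h)\le\theta(n-s)-(1-\xi)\Delta+14\xi\le\theta(n-s)-\Delta/4 .$$
By (7), no encoder gains on the uniform part of the law. Every optimal $h^*$ therefore satisfies
$$L_{S_0}(h^*)\le\theta(n-s)-\Delta/4. \tag{15}$$
An encoder that block-identifies $S_0$ maps each $S_0$-fiber onto a subcube. Its conditional loss is $\theta(n-s)$, so it is not optimal.

**3. Part (c).** Choose a prime $Q\in[s,2s]$. Partition $\{0,\dots,q-1\}^{s-1}$ according to $\big(\sum_jy_j,\ \sum_jjy_j\big)\bmod Q$. Two words in one class cannot differ in just one or two positions, because their nonzero differences are nonzero modulo $Q$ and distinct positions are distinct modulo $Q$. The radius-one balls around the words of a class are therefore disjoint.

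Translate $T$ by $(0,y)$ for $y$ in a largest class. This gives $\alpha_0\ge q^2/Q^2\ge q^2/(4s^2)$. By Lem. 2, $\Delta\ge c_1/q$ for some $c_1=c_1(c)>0$.

Applying Lem. 1(ii) to a worst set for each $q$ shows that every fiber image has $D\ge\theta(n-s)-C/q$, with $C=C(c)$. By (15), at least a $c_1/(4C)$ fraction of the $S_0$-fibers have images under $h^*$ with $D<\theta(n-s)$. By Lem. 1(iii), for large $q$ each such image has at most half its points in any subcube of codimension $s$. So $h^*$ differs from any encoder that block-identifies $S_0$ on at least half of each such fiber. Take $\alpha(c)=c_1/(8C)$. □

### B.3 Stability

**Lemma 4** *(Rounding to an Element-Wise Encoder).* For every encoder $h$ there is an element-wise $\bar h$ with $\mathbb E\operatorname{dist}(h(\mathbf Z),\bar h(\mathbf Z))\le384\,\mathcal E(h)$.

*Proof.* Fix an output $j$ and put $\epsilon_j=\sum_{|U|\ge2}w_j(U)$.

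**1. A Rectangle Test.** For $I\subseteq[n]$, split $z=(x,y)$ along $I$ and its complement. For independent uniform $x,x',y,y'$, consider
$$e^j(x,y)-e^j(x',y)-e^j(x,y')+e^j(x',y').$$
Only components meeting both $I$ and $I^c$ survive, so its mean squared norm is at most $4\epsilon_j$. It is an integer vector with sum zero, so its squared norm is at least $2$ whenever it is nonzero. Thus it is nonzero with probability at most $2\epsilon_j$.

Let $a(I)=\sum_{U\cap I\ne\emptyset}w_j(U)$, the probability that resampling $I$ changes $h_j$. Draw $x_0,x_1,x_2,y_0,y_1,y_2$ independently. With probability $a(I)a(I^c)$,
$$h_j(x_1,y_0)\ne h_j(x_2,y_0)\quad\text{and}\quad h_j(x_0,y_1)\ne h_j(x_0,y_2).$$
On this event, suppose the sums for $\{x_1,x_2\}\times\{y_0,y_1\}$ and $\{x_0,x_1\}\times\{y_1,y_2\}$ vanish. Then $h_j(x_1,y_1)$ differs from both $h_j(x_2,y_1)$ and $h_j(x_1,y_2)$. The sum for $\{x_1,x_2\}\times\{y_1,y_2\}$ is then nonzero. A union bound gives $a(I)a(I^c)\le6\epsilon_j$.

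**2. One Input per Output.** Average over a uniform subset $I$. Unless $U$ and $U'$ are the same singleton, $I$ meets $U$ and $I^c$ meets $U'$ with probability at least $1/4$. Hence
$$\theta\big(\theta-\max_iw_j(\{i\})\big)\le\theta^2-\sum_iw_j(\{i\})^2\le24\epsilon_j .$$
For a maximizing $i$, the best predictor of $h_j(\mathbf Z)$ from $Z_i$ has error at most
$$1-\mathbb E\big\|\mathbb E[e^j\mid Z_i]\big\|^2=\theta-w_j(\{i\})\le24\epsilon_j/\theta .$$
Since $h_j(\mathbf Z)$ is uniform, the fraction of symbols that this predictor never outputs is at most its error. Changing it on that fraction of inputs makes it a permutation, with error $\delta_j\le48\epsilon_j/\theta$.

**3. Distinct Inputs.** If outputs $j\ne j'$ select the same input, their independence gives $\delta_j+\delta_{j'}\ge\theta$. For each selected input, keep an output of least error. Every other output has error at least $\theta/2$. Reassign those outputs to the unused inputs, which multiplies their errors by at most $2/\theta$. The total error is at most $96\,\mathcal E(h)/\theta^2\le384\,\mathcal E(h)$. □

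**Proof of Theorem 3.** By Lem. 4, inequality (4) follows once we show $L(h)-L_0\ge\gamma_*\mathcal E(h)$.

**1. Case (i).** Since $n\le cq$, Thm. 2 applies to every codimension. With (2) and (6), it gives $\sum_{U\subseteq I}w(U)\le\theta|I|$ for all $I\subseteq[n]$, with equality at $I=[n]$. These are Hall's conditions for sending each weight $w(U)$ to the elements of $U$, with capacity $\theta$ at each element. By max-flow min-cut, we can write $w(U)=\sum_{i\in U}w(U,i)$ with $w(U,i)\ge0$ and $\sum_{U\ni i}w(U,i)=\theta$. Then
$$L(h)-L_0=\sum_U\sum_{i\in U}w(U,i)\big(p_i-p(U)\big)\ge\gamma\,\mathcal E(h).$$

**2. Case (ii).** Let $u_1,\dots,u_{q-1}$ be an orthonormal basis of the centered functions on $\mathbb Z_q$. The functions $u_a\circ h_j$ are orthonormal over all $a$ and $j$. The projection $\Pi_i$ onto $\mathcal V_{\{i\}}$ has rank $q-1$, so
$$w(\{i\})=\frac1q\sum_{a,j}\|\Pi_i(u_a\circ h_j)\|^2\le\theta .$$
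The nonnegative numbers $\theta-w(\{i\})$ sum to $\mathcal E(h)$. Hence
$$L(h)-L_0=\sum_i\big(\theta-w(\{i\})\big)p_i-\sum_{|U|\ge2}w(U)p(U)\ge\gamma_*\mathcal E(h).$$

**3. Dependent Variables.** Let $\zeta=\max_z|q^n\Pr(\mathbf C=z)-1|$. The new pair law has density in $[1-\zeta,1+\zeta]$ relative to the uniform model. Its marginals have full support, so maximal entropy still means bijectivity.

Write $\tilde L$ for the new loss, and let $\delta$ be the left side of (4) in the uniform model. By the triangle inequality, the integrands of $L(h)$ and $L(\bar h)$ differ by at most $2\delta$ in mean absolute value. Thus
$$\tilde L(h)-\tilde L(\bar h)\ge L(h)-L_0-2\zeta\delta\ge\big(\gamma_*/384-2\zeta\big)\delta .$$
This is positive unless $h=\bar h$. All element-wise encoders have the same loss, which completes the proof. □

### B.4 Hidden Variables and Identifiability of the Data

**Proof of Theorem 4.** Identify the alphabet with $\mathbb F_q$. Let $M$ be the $r\times s$ matrix with one nonzero column from each one-dimensional subspace of $\mathbb F_q^r$. Every $v\in\mathbb F_q^r$ equals $Mu(v)$ for a unique vector $u(v)$ with at most one nonzero entry. Define
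$$h(x,y)=\big(x+u(y-Mx),\ Mx\big),\qquad x\in\mathbb F_q^s,\ y\in\mathbb F_q^r.$$
Since $u(-v)=-u(v)$, this is an involution. Changing $y$ alone changes at most two outputs, so $L_{[s]}(h)\le2$.

Put $\rho=k/n$. Under a uniform $k$-subset, the first $s$ outputs contribute at most $\theta(1-\rho)s+2$ to the loss. Each remaining output contributes at most $\theta$, by App. A. The total is at most $\theta(n-k)+\theta\rho r+2$.

Compare an optimal $h^*$ with $h$, and apply (7) to $h^*$. This gives
$$(1-\xi)L_{[s]}(h^*)\le2+\xi\theta\rho r .$$
By (6), with the weights of $h^*$,
$$L_{[s]}(h^*)=\sum_{U\not\subseteq[s]}w(U)\ge\theta\sum_{i>s}\sum_jV_{ij}^2 .$$
Dividing by $(1-\xi)\theta r$ and using $\theta\ge1/2$ proves (5). □

**Proof of Proposition 1.** The observed pair law determines the operator $u\mapsto\mathbb E[u(\mathbf Z')\mid\mathbf Z]$, transported to the observation space. We consider it on centered functions. It acts on $\mathcal V_U$ as multiplication by $p(U)$.

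Fix an eigenvalue $x$. The eigenfunctions with larger eigenvalues generate exactly the $\sigma$-algebra of the variables $Z_i$ with $p_i>x$. Consider the part of the $x$-eigenspace orthogonal to all functions of those variables. It is the sum of the $\mathcal V_U$ for which $p(U)=x$ and some $i\in U$ has $p_i\le x$. By separation, $p(U)<p_i$ whenever $i\in U$ and $|U|\ge2$. So this part equals $\bigoplus_{i:\,p_i=x}\mathcal V_{\{i\}}$.

Summing over $x$, the pair law determines $\bigoplus_i\mathcal V_{\{i\}}$ as a space of functions of the observation. This space is therefore the same in both models. It follows that $h=\tilde f^{-1}\circ f$ has $\mathcal E(h)=0$, and Lem. 4 shows that $h$ is element-wise. □
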